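# A short proof that decoding a fixed four-state HMM is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several states of a hidden Markov model (HMM) share a label, the probability of an annotation is a sum over many state paths. Brejová, Brown and Vinař proved that maximizing this sum is NP-hard even for one fixed HMM, with 34 states and two labels. We give a shorter proof, by reduction from PARTITION, that rests on a single product of 2 × 2 matrices. Our HMM has four states, two labels and five symbols, and no silent states. The same argument shows that their BEST-LAYER-COLORING problem is NP-complete with at most four vertices per layer, instead of 30.

*Keywords:* Hidden Markov models; Most probable annotation; NP-hardness; Partition

## 1. Introduction

We give a short, self-contained proof that there is a fixed HMM for which finding the most probable annotation of a sequence is NP-hard.

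In applications such as gene finding, a model is designed once and then applied to many sequences. It is therefore natural to regard the sequence as the only input. Brejová, Brown and Vinař [1] showed that the problem remains hard in this setting.

Their proof starts from SAT. Because the model has bounded size, the annotation must repeat a truth assignment once for every clause. Most of the construction checks that these copies agree, using components that multiply, square and compare numbers represented by path counts. The components are first built in a layered graph and then realized in an HMM with 34 states.

We avoid this check by starting from PARTITION, where each choice is made once and never consulted again. Our model maintains two counters. The sequence repeatedly adds a small multiple of the first counter to the second, and between additions the annotation may exchange the counters. These exchanges split the input numbers into two groups. The leading term of the probability that depends on the split is the product of the two group sums, which is largest when the sums are equal.

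The resulting HMM has four states. This is the minimum unless P = NP, since models with at most three non-silent states can be decoded in polynomial time [1, Section 6].

## 2. Background and related work

An HMM has a finite set of states, one of which is the start state, together with transition probabilities $a(u,v)$ and emission probabilities $e_u(\sigma)$. All our states emit symbols. For a sequence $X=x_1\dots x_N$ and a state path $\pi=\pi_1\dots\pi_N$ beginning in the start state,

$$\Pr(X,\pi)=\prod_{t=1}^{N}e_{\pi_t}(x_t)\prod_{t=1}^{N-1}a(\pi_t,\pi_{t+1}).$$

Each state has a *label*, and the labels along a path form its *annotation*. We write $\Pr(X,L)$ for the sum of $\Pr(X,\pi)$ over the paths with annotation $L$. The *most probable annotation problem* asks for an $L$ that maximizes $\Pr(X,L)$, or equivalently $\Pr(L\mid X)$.

Lyngsø and Pedersen [5] proved NP-hardness when the HMM is part of the input. The closest work to ours is [1], which made the HMM fixed. We take from it the formulation by layered graphs, the reading of a binary number by doubling and adding path counts, and the use of a spare symbol to normalize probabilities. We use none of its lemmas.

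Nánási, Vinař and Brejová [6] gave a short hardness proof, with a fixed eight-state HMM, for the most probable *footprint*. That objective groups paths which agree after consecutive repetitions of a state are merged. Their proof relies on aligning one footprint with different parts of the sequence, which an annotation does not allow.

De Campos [2] reduced PARTITION to maximum a posteriori (MAP) inference in Bayesian networks of bounded treewidth with binary variables. His reduction, like ours, detects a balanced split as the maximum of a concave quadratic. There, the input numbers are stored in the probabilities of the network, through rounded exponentials. Here all probabilities must be constants, so the numbers have to be written in the sequence.

The only hardness result we use is the NP-completeness of PARTITION [3,4]: given positive integers $s_1,\dots,s_n$ in binary, decide whether they can be split into two groups of equal sum. We may assume that $n\ge2$ and that the total is even.

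## 3. Four states suffice for NP-hardness

We first prove hardness for a path counting problem. We then turn the counts into probabilities by rescaling.

### *3.1. Counting paths in layered graphs of width four*

**Definition 1** *(BEST-LAYER-COLORING [1]).* An instance consists of an integer $\theta$ and a directed graph whose vertices are colored white or black and arranged in layers, with every edge leading from one layer to the next. The question is whether some sequence of colors, one per layer, is the color sequence of at least $\theta$ paths from the first layer to the last.

All our graphs are generated by the four states of Table 1.

| State $u$ | Label | Successors | $w_u(\mathtt p)$ | $w_u(\mathtt q)$ | $w_u(\mathtt +)$ | $w_u(\mathtt ?)$ |
|---|---|---|---|---|---|---|
| $P$ | white | $P,\ P'$ | 2 | 1 | 0 | 1 |
| $Q$ | white | $Q,\ Q'$ | 1 | 2 | 0 | 1 |
| $P'$ | black | $Q,\ P',\ Q'$ | 0 | 0 | 1 | 1 |
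| $Q'$ | black | $P,\ P'$ | 0 | 0 | 1 | 1 |

Table 1. The four states and their weights on the symbols $\mathtt p,\mathtt q,\mathtt +,\mathtt ?$.

**Definition 2** *(Weight of an annotation).* Let $X=x_1\dots x_N$ be a sequence over these four symbols. A *walk* is a sequence of states $\pi_1\dots\pi_N$ in which $\pi_1=P$ and each later state is a successor of the preceding one. Its weight is $\prod_t w_{\pi_t}(x_t)$. We write $W_X(L)$ for the total weight of the walks with annotation $L$.

These weights are path counts. Build a graph whose layer $t$ contains $w_u(x_t)$ copies of each state $u$, colored by its label, keeping only the copies of $P$ in the first layer. Join every copy of a state to all copies of its successors in the next layer. Exactly $W_X(L)$ paths through this graph have color sequence $L$. Each weight column of Table 1 sums to at most four, so no layer has more than four vertices.

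**Theorem 3.** BEST-LAYER-COLORING *is NP-complete for graphs with at most four vertices in each layer.*

**Proof.** The paths with a given color sequence can be counted layer by layer in polynomial time, so the problem is in NP.

Let $s_1,\dots,s_n$ be an instance of PARTITION with total $T=2h$. Let $K=2^k$ be the least power of two greater than $2T^3$, and put $\varepsilon=1/K$. We encode bits by $c(0)=\mathtt q$ and $c(1)=\mathtt{q{+}{+}}$. A number $s<K$ with binary digits $b_1\dots b_k$, most significant first, is encoded by the block

$$C(s)=c(b_1)\cdots c(b_k)\,\mathtt p^k.$$

The sequence and the threshold are

$$X=\mathtt{q{+}{+}}\;C(s_1)\;\mathtt ?\;C(s_2)\;\mathtt ?\cdots\mathtt ?\;C(s_n),\qquad \theta=2K^n+TK^{n-1}+h^2K^{n-2}.\tag{1}$$

Both can be computed in polynomial time, since $k=O(\log T)$.

An annotation has weight zero unless it colors every $\mathtt p$ and $\mathtt q$ white and every $\mathtt +$ black. We consider only annotations that do so, and their only freedom is at the question marks. Let $z_i\in\{0,1\}$ be the parity of the number of black question marks before the $i$th block. Every vector $z\in\{0,1\}^n$ with $z_1=0$ arises in this way. Thus the annotations represent all splits of the numbers into two groups, with sums

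$$S_0=\sum_{i:\,z_i=0}s_i,\qquad S_1=\sum_{i:\,z_i=1}s_i.$$

Lemmas 4 and 5 below show that the annotation $L$ corresponding to $z$ has weight

$$W_X(L)=K^n\bigl(2+\varepsilon T+\varepsilon^2(S_0S_1+\delta)\bigr),\qquad\text{for some }0\le\delta<1.$$

Since $S_0S_1=h^2-(S_0-h)^2$, this gives

$$W_X(L)-\theta=K^{n-2}\bigl(\delta-(S_0-h)^2\bigr).$$

The number $S_0-h$ is an integer. Therefore

$$W_X(L)\ge\theta\quad\text{if and only if}\quad S_0=S_1.\tag{2}$$

The graph built from $X$, with threshold $\theta$, is the required instance. □

It remains to compute the weight. Let $I$ be the $2\times2$ identity matrix, and put

$$\mathbf 1=(1,1),\qquad E_0=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad E_1=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

**Lemma 4.** *The annotation $L$ corresponding to $z$ has weight $W_X(L)=K^nF(z)$, where*

$$F(z)=\mathbf 1\,(I+\varepsilon s_1E_{z_1})\cdots(I+\varepsilon s_nE_{z_n})\,\mathbf 1^{\mathsf T}.$$

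**Proof.** At a white position, let $\alpha$ and $\beta$ be the total weights of the partial walks that agree with $L$ so far and end in $P$ and in $Q$, respectively.

The sequence $X$ begins and ends at white positions, and every $\mathtt{{+}{+}}$ or $\mathtt ?$ stands between two letters from $\{\mathtt p,\mathtt q\}$. Consecutive white positions are therefore separated by zero, one or two black positions, each contributing a factor of 1. By Table 1, the possible connections are as follows.

| Black positions | Connections | Image of $(\alpha,\beta)$ |
|---|---|---|
| none | $PP,\quad QQ$ | $(\alpha,\beta)$ |
| one (a black $\mathtt ?$) | $PP'Q,\quad QQ'P$ | $(\beta,\alpha)$ |
| two ($\mathtt{{+}{+}}$) | $PP'Q'P,\quad PP'P'Q,\quad QQ'P'Q$ | $(\alpha,\alpha+\beta)$ |

At the white positions themselves, $\mathtt p$ doubles $\alpha$, $\mathtt q$ doubles $\beta$, and $\mathtt ?$ changes nothing. Hence $W_X(L)$ is obtained by applying these operations from left to right to the vector $(1,0)$ and adding the two final entries.

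The prefix $\mathtt{q{+}{+}}$ turns $(1,0)$ into $\mathbf 1$. The word $c(b)$ sends $(\alpha,\beta)$ to $(\alpha,2\beta+b\alpha)$, so the $k$ digits of $s$ together send it to $(\alpha,K\beta+s\alpha)$. The suffix $\mathtt p^k$ then multiplies the first entry by $K$. Thus the block $C(s_i)$ multiplies the vector on the right by $KM_i$, where $M_i=I+\varepsilon s_iE_0$.

The question mark after the $i$th block is black exactly when $z_i\ne z_{i+1}$, so it acts as $J^{z_i}J^{z_{i+1}}$. Since $\mathbf 1J=\mathbf 1$ and $J\mathbf 1^{\mathsf T}=\mathbf 1^{\mathsf T}$, we may also insert $J^{z_1}$ and $J^{z_n}$ at the two ends. We obtain

$$W_X(L)=K^n\,\mathbf 1\,(J^{z_1}M_1J^{z_1})\cdots(J^{z_n}M_nJ^{z_n})\,\mathbf 1^{\mathsf T}.$$

The claim follows from $J^2=I$ and $JE_0J=E_1$. □

**Lemma 5.** *For every $z$, we have $F(z)=2+\varepsilon T+\varepsilon^2(S_0S_1+\delta)$ for some $0\le\delta<1$.*

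**Proof.** A nonempty product of the matrices $E_0$ and $E_1$ is zero if two adjacent factors are equal. Otherwise, it has one entry equal to 1 and three equal to 0. Expanding $F(z)$ in powers of $\varepsilon$, we find that the constant term is 2. For $j\ge1$, the coefficient of $\varepsilon^j$ is the sum of $s_{i_1}\cdots s_{i_j}$ over all $i_1<\dots<i_j$ for which $z_{i_1},\dots,z_{i_j}$ alternate.

For $j=1$, this sum is $T$. For $j=2$, it counts each pair of numbers from different groups once, so it is $S_0S_1$. For $j\ge3$, it lies between 0 and $T^j$. Because $2\varepsilon T^3<1$, and in particular $\varepsilon T<1/2$, the terms with $j\ge 3$ contribute at most

$$\sum_{j\ge3}(\varepsilon T)^j\le2\varepsilon^3T^3<\varepsilon^2.\qquad\square$$

### *3.2. Turning the weights into an HMM*

Let $H$ be the HMM with the states and labels of Table 1 and start state $P$. A state $u$ with $d(u)$ successors moves to each of them with probability $1/d(u)$. It emits each symbol $\sigma\in\{\mathtt p,\mathtt q,\mathtt +,\mathtt ?\}$ with probability $d(u)\,w_u(\sigma)/8$. The remaining emission probability goes to a fifth symbol $\#$, which never occurs in our sequences. Table 2 lists the resulting distributions.

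| State | $\mathtt p$ | $\mathtt q$ | $\mathtt +$ | $\mathtt ?$ | $\#$ |
|---|---|---|---|---|---|
| $P$ | 1/2 | 1/4 | 0 | 1/4 | 0 |
| $Q$ | 1/4 | 1/2 | 0 | 1/4 | 0 |
| $P'$ | 0 | 0 | 3/8 | 3/8 | 1/4 |
| $Q'$ | 0 | 0 | 1/4 | 1/4 | 1/2 |

Table 2. Emission probabilities of $H$.

**Theorem 6.** *For the fixed four-state, two-label HMM $H$, finding a most probable annotation of a given sequence is NP-hard. Deciding, for a given sequence $X$ and rational number $r$, whether some annotation $L$ has $\Pr(X,L)\ge r$ is NP-complete.*

**Proof.** Take the sequence $X$ from (1), and let $N$ be its length. Along a walk $\pi$, the factors $d(u)$ of the emissions cancel those of the transitions everywhere except at the last position:

$$\Pr(X,\pi)=d(\pi_N)\,8^{-N}\prod_{t=1}^N w_{\pi_t}(x_t).$$

Since $X$ ends with $\mathtt p$, every walk of positive weight ends in $P$ or $Q$, where $d=2$. Consequently, for every annotation $L$,

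$$\Pr(X,L)=2\cdot8^{-N}\,W_X(L).$$

By (2), some annotation has probability at least $r=2\cdot8^{-N}\theta$ exactly when the PARTITION instance has a solution. In that case, every most probable annotation describes a solution. This proves both hardness claims.

For membership in NP, we guess $L$ and compute $\Pr(X,L)$ by the forward algorithm, allowing at each position only the states with the prescribed label. The numbers involved have $O(N)$ bits. □

## 4. Conclusion

We have reproved the hardness theorem of Brejová, Brown and Vinař [1] with an HMM of four states in place of 34, and with layered graphs of width four in place of 30. The proof needs only the operations of doubling, adding and exchanging two counters, and the expansion of one matrix product.

As noted in [1], three states are not enough unless P = NP. If all three labels are equal, there is only one annotation, and if all are different, the Viterbi algorithm applies. Otherwise, one state has a label of its own and the other two share a label. The probability of an annotation then factors at its visits to that state, and dynamic programming over the position of the previous visit finds the optimum.

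Our reduction distinguishes probabilities whose ratio can be exponentially close to one, and no fixed HMM can give a constant gap unless P = NP. Indeed, decoding a fixed HMM is a MAP problem on a tree: the states form a chain, and each has its label and its symbol as children. All these variables have bounded domains, so the fully polynomial approximation scheme of de Campos [2] for MAP with bounded treewidth and bounded domains applies.

Our theorem concerns the particular model $H$. We do not settle the complexity of the specific model left open in [1, Fig. 20(b)], nor the question of which fixed HMMs can be decoded exactly in polynomial time.
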